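# Incomplete Matrix Regression at the Parameter Count: Sharp Stability and Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incomplete matrix regression (IMR) explains a partially observed $n\times m$ matrix by row covariates, column covariates and a low-rank latent term. We determine how many entries a stable fit requires and how large its error is, with exact constants. Let $d$ be the number of free regression coefficients, let $\delta=d/(nm)$, and let each entry be observed with probability $\pi$. Under a deterministic condition on the hat matrices of the covariates, the fit is well conditioned as soon as $\pi/\delta$ exceeds one by a fixed margin. No logarithmic oversampling is needed. When the covariates sufficiently outnumber the latent factors, the minimax squared error is asymptotic to $\sigma^2d(1-\delta)/(\pi-\delta)$, and a convex IMR estimator attains it. With the latent parameters added to $d$, the same formula gives the local minimax risk at larger ranks, including matrix completion without covariates. The results extend to entry-specific sampling probabilities. They rest on a nonasymptotic bound, with optimal endpoints, for the spectrum of an arbitrary linear model under Bernoulli sampling.

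## 1. Introduction

Matrix completion predicts the missing entries of a data matrix from a model with fewer parameters than entries. When the rows and columns carry covariates, the model can combine regression effects with latent factors. Fouda, Labbe and Oualkacha (2026) develop this combination as IMR. Every column has its own coefficients on the row covariates, and every row has its own coefficients on the column covariates.

Such models use up observations quickly. The MovieLens fit of Fouda et al. has about 244,000 parameters before variable selection and about 940,000 training ratings. That is fewer than four observations per parameter. The standard theory of stable recovery needs a multiple of $\log(nm)$ observations per parameter, and exact error formulas need more. Fouda et al. prove upper bounds up to unspecified constants and leave minimax lower bounds open. It is therefore natural to ask what accuracy is possible when the sample is only slightly larger than the model.

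In this article, we answer that question for unrestricted coefficient matrices, with four results. First, we bound the extreme eigenvalues of the information operator of any linear model whose entries are sampled at random. For two-sided regression on well-spread covariates, the bound places the stability threshold at the parameter count. Second, we show that sampling entry $e$ with probability $\pi_e$ gives the same asymptotic covariance as always observing it with an explicit precision $w_e<\pi_e$. Third, we prove that a convex IMR estimator is minimax, including the constant, when the latent rank is small relative to the number of covariates. Finally, we find the exact local minimax risk without that restriction on the rank.

Section 2 describes the model, reviews earlier work and states the results. Section 3 examines the design condition in three settings, and Section 4 discusses what remains open. The proofs of the theorems are in the appendices.

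## 2. Main Results and Related Work

**Notation.** We put $N=nm$ and $\nu=n\vee m$, and index entries by $e=(i,j)$. The Frobenius, nuclear, operator and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_\infty$. The entrywise product is $\circ$. Positive weights $w=(w_e)$ define $\langle S,S'\rangle_w=\sum_ew_eS_eS'_e$, with norm $\|\cdot\|_w$. The principal submatrix of $P$ on an index set $E$ is $P_{EE}$. Limits are taken as $N\to\infty$. Constants, including those in $\lesssim$ and $\asymp$, do not depend on $N$.

### 2.1 The Model

We observe an indicator matrix $\Omega$ and
$$Y=\Omega\circ(\Theta^*+\epsilon),\qquad \Theta^*=X\beta^*+\Gamma^*Z+M^*.$$
Here $X\in\mathbb R^{n\times p}$ and $Z\in\mathbb R^{q\times m}$ are known and have full rank, with $p<n$ and $q<m$. Intercepts count as covariates. The matrices $\beta^*$ and $\Gamma^*$ are arbitrary, and $\operatorname{rank}M^*\le r$ with $r\geq1$. The regression effects range over
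$$\mathcal T=\{X\beta+\Gamma Z\},\qquad d=\dim\mathcal T=pm+qn-pq,\qquad\delta=d/N.$$
Let $P$ be the $N\times N$ orthogonal projection onto $\mathcal T$. Let $P_X$ and $P_Z$ be the projections onto the column space of $X$ and the row space of $Z$.

Replacing $M^*$ by $(I-P_X)M^*(I-P_Z)$ does not raise its rank, and the difference belongs to $\mathcal T$. We therefore take $M^*\in\mathcal T^\perp$. This is the two-sided form of the normalization of Mao, Chen and Wong (2019). With $\mathcal M=\{M\in\mathcal T^\perp:\|M\|_\infty\le c_m\}$, the estimator is $\widehat\Theta=\widehat S+\widehat M$, where
$$(\widehat S,\widehat M)\in\operatorname*{argmin}_{S\in\mathcal T,\ M\in\mathcal M}\ \tfrac12\|\Omega\circ(Y-S-M)\|_F^2+\lambda\|M\|_*.\tag{1}$$
This is the convex program analyzed by Fouda et al., with the normalization imposed and the coefficients left unpenalized and unconstrained.

The *information operator* $H$ on $\mathcal T$ is defined by $\langle S,HS\rangle=\|\Omega\circ S\|_F^2$. For a matrix $F$, let $\mathcal GF$ minimize $\|\Omega\circ(F-S)\|_F$ over $S\in\mathcal T$, with least norm in case of ties. If $H$ is invertible, $\mathcal G\epsilon$ is the least-squares error of an oracle who knows $M^*$.

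### 2.2 Related Work

Error rates for completion with covariates are given by Robin et al. (2018), Mao et al. (2019), Agarwal, Choi and Yuan (2026) and Fouda et al. (2026). Ma et al. (2025) study inference. The usual conditioning bound for $H$ comes from Rudelson (1999) and Candès and Recht (2009), and it requires $\pi\gtrsim\delta\log N$. Without covariates, Hariri (2026) and Yan et al. (2026) obtain exact recovery from order $\mu r\nu\log\nu$ entries, where $\mu$ is the incoherence parameter. This order is optimal under incoherence alone. Candès and Plan (2010) proposed the benchmark error $\sigma^2d/\pi$, with $d$ the number of parameters. Chen et al. (2019) attained it with samples that exceed $d$ by powers of $r$ and $\log\nu$.

For generic covariates, invertibility of $H$ is the bipartite rigidity of Kalai, Nevo and Novik (2016); see also Király, Theran and Tomioka (2015) and Brakensiek et al. (2024). Peled and Peleg (2024) show that parameter counting is asymptotically sharp for the rigidity of random graphs in a range of densities. These algebraic results do not control the amplification of noise.

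The closest quantitative results concern other linear models. For a uniformly random subspace, the spectrum of $H$ follows the law of Wachter (1980). Farrell (2011) and Kunisky (2023) prove this limit for structured frames, where Haikin, Zamir and Gavish (2017) also observed the extreme eigenvalues numerically. A limiting distribution does not exclude a few tiny eigenvalues, and one such eigenvalue can dominate the risk. Tropp (2008) bounds extreme eigenvalues under a coherence condition, but not with sharp constants.

The factor $(1-\delta)/(\pi-\delta)$ is known for rotationally invariant designs (Dobriban and Liu, 2019). It has an exact analogue under volume sampling (Dereziński and Warmuth, 2018). Neither case covers independently missing entries in the Kronecker-structured space $\mathcal T$.

**Remark 1.** Several ingredients below have earlier sources.

- Equation (2) is the effective-medium equation of random resistor networks (Kirkpatrick, 1973). Niu et al. (2025) use a related equation for samples of order $d\log d$ or more.
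- Representing independent variables by operators graded by polynomial degree is classical (Meyer, 1993). Truncating the degree is a known way to bound moments. Our contribution is to control the truncated operator sharply through the joint leverage defined next.
- The nuclear-norm part of Theorem 3 follows the restricted strong convexity method of Negahban and Wainwright (2012) and Klopp (2014). The new step is to retain curvature after the covariates have absorbed most of the observations.

### 2.3 Stability of the Fit

The leverage of an entry is the largest share of its squared norm that an element of $\mathcal T$ can place on that entry. We use the *joint leverage* of $k$ entries,
$$\delta_k=\max_{|E|\le k}\|P_{EE}\|_{\rm op}=\max\Big\{\sum_{e\in E}S_e^2:\ |E|\le k,\ S\in\mathcal T,\ \|S\|_F=1\Big\}.$$

**Proposition 1.** *Let $a_k$ and $b_k$ be the largest operator norms of principal submatrices of order at most $k$ of $P_X-(p/n)I$ and $P_Z-(q/m)I$. Then $\|P_{EE}-\delta I\|_{\rm op}\le a_k+b_k$ whenever $|E|\le k$. In particular, $\delta_k\le\delta+a_k+b_k$.*

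*Proof.* We have $I-P=(I-P_X)\otimes(I-P_Z)$ and $1-\delta=(1-p/n)(1-q/m)$. The set $E$ lies in a rectangle with at most $k$ rows and $k$ columns. On that rectangle, replace the two tensor factors by their scalar counterparts one at a time. All factors have norm at most one, so the total change is at most $a_k+b_k$. ∎

**Theorem 1.** *Let $\mathcal T$ be any subspace of $\mathbb R^N$ of dimension $d\ge1$. Let the $\Omega_e$ be independent Bernoulli$(\pi)$ variables, and suppose that $\delta_k\le\pi<1$ for some $k\geq1$. Set*
$$\lambda_\pm=\Big(\sqrt{\pi(1-\delta_k)}\pm\sqrt{\delta_k(1-\pi)}\Big)^2,$$
*except that $\lambda_+=1$ if $\pi+\delta_k\ge1$. For $0<t\le1$, with probability at least $1-4d\exp(-3k\sqrt t)$, every eigenvalue of $H$ lies within $t(\lambda_+-\lambda_-)$ of $[\lambda_-,\lambda_+]$.*

**Remark 2.** We have $\lambda_-\ge(\pi-\delta_k)^2/(4\pi)$ and $\lambda_+\le4\pi$. Suppose that $\delta_k=(1+o(1))\delta$ for some $k$ with $k/\log N\to\infty$, and fix $\kappa\in(0,1)$.

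- If $\delta\le(1-\kappa)\pi$, then $H$ has bounded condition number with probability tending to one.
- If $\pi\le(1-\kappa)\delta$ and $d\to\infty$, then fewer than $d$ entries are observed with probability tending to one, so $H$ is singular.

The stability threshold is thus $d$ observations. The limiting endpoints are those of Wachter's law, so they cannot be improved in general. For fixed $\delta<\pi$, the theorem also excludes outliers for every real equal-norm tight frame with coherence $o(1/\log N)$. This includes the equiangular ones.

### 2.4 Exact Estimation Errors

For positive weights $w$, let $P^w$ be the orthogonal projection onto $\{\sqrt w\circ S:S\in\mathcal T\}$. It is the hat matrix of weighted least squares on the complete matrix.

**Assumption 1.** The $\Omega_e$ are independent Bernoulli$(\pi_e)$ variables with $0<\pi_e<1$. Writing $\pi=\min_e\pi_e$, we have $\max_e\pi_e\le C_0\pi$ for a constant $C_0$. The errors are independent $N(0,\sigma^2)$ variables, independent of $\Omega$, with $\sigma>0$.

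**Assumption 2.** There are a constant $\kappa\in(0,1)$, numbers $0<h_e\le(1-\kappa)\pi_e$, integers $k\le N$ with $k/\log N\to\infty$, and $\eta\to0$, such that the weights
$$w_e=\frac{\pi_e-h_e}{1-h_e}\tag{2}$$
satisfy
$$(1-\eta)\operatorname{diag}(h_e)_{e\in E}\preceq P^w_{EE}\preceq(1+\eta)\operatorname{diag}(h_e)_{e\in E}\qquad\text{for all }|E|\le k.\tag{3}$$

Thus $h_e$ approximates the weighted leverage of entry $e$, and small sets of fitted values are nearly uncorrelated. Section 3 verifies the assumption. The estimator (1) does not use $h$ or $w$. Note that $\kappa\pi_e\le w_e<\pi_e$. Define
$$\mathcal R=\sigma^2\sum_e\frac{h_e}{w_e}=\sigma^2\sum_e\frac{h_e(1-h_e)}{\pi_e-h_e}.$$
Since $\operatorname{tr}P^w=d$, we have $\mathcal R\asymp\sigma^2d/\pi$.

**Theorem 2.** *Let $\mathcal T$ be any subspace for which Assumptions 1 and 2 hold. Let $\mathcal E$ be the event that*
$$\tfrac{\kappa}{16}\|S\|_w^2\le\|\Omega\circ S\|_F^2\le\tfrac7\kappa\|S\|_w^2\qquad\text{for all }S\in\mathcal T.$$

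*(i) If $\eta\le\kappa/4$, then $\mathbb P(\mathcal E)\ge1-4d\exp(-\kappa k/4)$.*

*(ii) Uniformly over linear functionals $\ell$ on $\mathcal T$,*
$$\mathbb E\big[\ell(\mathcal G\epsilon)^2\,\mathbf 1_{\mathcal E}\big]=(1+o(1))\,\sigma^2\max_{S\in\mathcal T,\ \|S\|_w\le1}\ell(S)^2.$$

*(iii) Both $\sigma^2\operatorname{tr}H^{-1}$ and $\|\mathcal G\epsilon\|_F^2$ equal $(1+o_P(1))\mathcal R$.*

Apart from the factor $1+o(1)$, the right side of (ii) is the variance of weighted least squares when every entry is observed with noise variance $\sigma^2/w_e$. It covers individual predictions and every identifiable contrast of the coefficients. We now restore the latent term.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\pi\nu\ge\log\nu$. Take $\lambda=C_\lambda\sigma\sqrt{\pi\nu\log\nu}$ for a sufficiently large constant $C_\lambda$. Let $\mathcal F$ be the class of targets with arbitrary $\beta^*,\Gamma^*$ and with $M^*\in\mathcal M$ of rank at most $r$.*

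*(i) Uniformly over $\mathcal F$,*
$$\|\widehat M-M^*\|_F^2+\|\widehat\Theta-\Theta^*-\mathcal G\epsilon\|_F^2=O_P\Big(\frac{(\sigma^2+c_m^2)\,r\nu\log\nu}{\pi}\Big).$$

*(ii) If $(\sigma^2+c_m^2)\,r\nu\log\nu=o(\sigma^2d)$, then $\|\widehat\Theta-\Theta^*\|_F^2=(1+o_P(1))\mathcal R$ uniformly over $\mathcal F$.*

*(iii) For every fixed $t<1$, with the infimum taken over all estimators,*
$$\inf_{\widetilde\Theta}\ \sup_{\Theta^*\in\mathcal F}\ \mathbb P\big(\|\widetilde\Theta-\Theta^*\|_F^2>t\mathcal R\big)\to1.$$

**Remark 3.** By (i), the latent matrix is estimated at the usual completion rate even if the regression coefficients number 99% of the observations. When $n\asymp m$ and $c_m\lesssim\sigma$, the condition in (ii) is $r\log n=o(p+q)$. No lower bound on the singular values of $M^*$ is needed.

At larger ranks, the latent parameters contribute to the leading term. Fix $\Theta_0=S_0+M_0$ with $S_0\in\mathcal T$ and $M_0\in\mathcal T^\perp$ of rank $r$. Write $M_0=U\Sigma V^\top$, and let $\gamma$ be its smallest nonzero singular value. Let $\mathcal T_0$ be the regression space with covariates $[X,U]$ and $[Z^\top,V]^\top$. Its dimension,
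$$d_0=N-(n-p-r)(m-q-r),$$
is the full parameter count. Let $\mathcal F_0(\varrho)$ consist of the matrices $X\beta+\Gamma Z+M$ with $\operatorname{rank}M\le r$ that lie within Frobenius distance $\varrho$ of $\Theta_0$. We allow $p=q=0$.

**Theorem 4.** *Let Assumptions 1 and 2 hold for $\mathcal T_0$, and let $\mathcal R_0$ be the corresponding value of $\mathcal R$. If $\mathcal R_0=o(\varrho^2)$ and $\varrho^4=o(\gamma^2\pi\mathcal R_0)$, then*
$$\inf_{\widetilde\Theta}\ \sup_{\Theta^*\in\mathcal F_0(\varrho)}\mathbb E\big[\|\widetilde\Theta-\Theta^*\|_F^2\mid\Omega\big]=(1+o_P(1))\,\mathcal R_0.$$

Such radii exist whenever $\sigma\sqrt{d_0}/\pi=o(\gamma)$.

## 3. Illustrative Settings

**Setting 1: fixed covariates and uniform sampling.** Suppose that $\pi_e=\pi$ and $\delta\le(1-\kappa)\pi$. Suppose that the diagonal entries of $P_X$ and $P_Z$ are uniformly within $o(\delta)$ of $p/n$ and $q/m$, and that their off-diagonal entries are uniformly $o(\delta/\log N)$. Then $a_k+b_k=o(\delta)$ if $k/\log N$ diverges slowly enough. Proposition 1 gives Assumption 2 with $h_e=\delta$ and constant weights. Hence
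$$\mathcal R=\sigma^2d\,\frac{1-\delta}{\pi-\delta}.\tag{4}$$
For small $\delta$, this is about twice the benchmark $\sigma^2d/\pi$ at two observations per parameter. At 1.1 observations per parameter, it is about eleven times the benchmark.

**Setting 2: Gaussian covariates and unequal sampling.** Here the probabilities need no low-rank or product structure.

**Proposition 2.** *Let the rows of $X$ and the columns of $Z$ be two independent i.i.d. samples from centered Gaussian laws with arbitrary nonsingular covariances. Suppose that $n\asymp m$ and $(p+q)/\log^2n\to\infty$. Let the $\pi_e$ be deterministic and as in Assumption 1, with $\delta\le(1-\kappa)\pi$ for a constant $\kappa\in(0,1)$.*

*Then Assumption 2 holds with probability tending to one, with deterministic $h$ and with $\kappa^3/C_0^2$ in place of $\kappa$. Under uniform sampling, one may take $h_e=\delta$.*

*Proof.* See Appendix A. ∎

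The proposition also applies to $\mathcal T_0$ when the covariates and latent factors on each side are jointly Gaussian, even if they are correlated. In particular, take $p=q=0$, Gaussian factors, $n\asymp m$ and $r/\log^2n\to\infty$. Under the conditions on $\varrho$ in Theorem 4, the local minimax risk of ordinary matrix completion is (4) with $d=r(n+m-r)$. This holds at every fixed oversampling ratio above one.

**Setting 3: categorical covariates.** Some condition beyond small individual leverages is necessary. Let $q=0$, and let $X$ indicate $p$ groups of equal size. Every entry has leverage $\delta=p/n$, but $\delta_k=k\delta$ for $k\le n/p$. Invertibility requires an observation in each of the $d$ group–column cells. When $\pi\le1/2$, this forces $\pi\gtrsim\delta\log d$. Since $\delta_k\le k\delta_1$ for every design, Theorem 1 with $k\asymp\log d$ recovers the classical condition, and it has the correct order in this example too.

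## 4. Discussion

For well-spread covariates, IMR can be fitted stably from any fixed fraction more entries than it has regression coefficients. The cost of missingness is then given exactly by the weights (2).

Three questions remain open. First, Theorem 4 is local. When $r$ is comparable to or larger than $p+q$, we do not give a global estimator that attains $\mathcal R_0$ near the threshold. Second, our coefficients are unrestricted, and we do not determine the exact gain from Lasso penalties or similarity matrices. Third, Assumption 2 excludes designs such as Setting 3, and we do not claim it for the indicator covariates of the MovieLens application. Their exact risk near the threshold would have to account for groups of strongly correlated entries.

## Appendix A. Proof of Proposition 2

**Existence of the weights.** Put $w_0=(\pi-\delta)/(1-\delta)\ge\kappa\pi$, and consider the box $\prod_e[w_0,\pi_e]$. On this box, the ratio of any two weights is at most $C_1=C_0/\kappa$. Define the continuous functions $h_e(w)=\mathbb EP^w_{ee}$, averaging over the covariates. By symmetry, $\mathbb EP_{ee}=\delta$. If $\mathbf 1_e$ is the matrix unit at $e$, then
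$$P^w_{ee}=\max_{S\in\mathcal T\setminus\{0\}}\frac{w_eS_e^2}{\|S\|_w^2},\qquad1-P^w_{ee}=\min_{S\in\mathcal T}\frac{\|\mathbf 1_e-S\|_w^2}{w_e}.$$
These formulas give
$$\delta/C_1\le h_e(w)\le C_1\delta,\qquad 1-h_e(w)\ge(1-\delta)/C_1\ge\kappa/C_1.$$
The second formula also gives $h_e(w)\le\delta$ whenever $w_e$ is a smallest weight.

By Brouwer's theorem, the self-map of the box
$$w\mapsto\Big(w_0\vee\frac{\pi_e-h_e(w)}{1-h_e(w)}\Big)_e$$
has a fixed point $w$. If $w_e=w_0$, then $h_e(w)\le\delta$, so the fraction is at least $w_0$. Thus (2) holds for every $e$, with $h_e=h_e(w)$. Moreover,
$$\pi_e-h_e=w_e(1-h_e)\ge\kappa\pi_e/C_1^2.$$
Under uniform sampling, $w\equiv w_0$ is a fixed point, and it has $h_e=\delta$.

**Verification of (3).** Changing the sign of one row or one column preserves the law of $\mathcal T$. Hence $\mathbb EP^w$ is diagonal and equals $\operatorname{diag}(h)$.

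We may write $\mathcal T=O_1\overline{\mathcal T}O_2^\top$, where $\overline{\mathcal T}$ is fixed and $O_1,O_2$ are independent Haar rotations. For a matrix $F$ with $\|F\|_F=1$, put
$$f(O_1,O_2)=\|P^wF\|_F=\max_{S\in\overline{\mathcal T},\ \|S\|_F=1}\frac{\langle F,\sqrt w\circ(O_1SO_2^\top)\rangle}{\|\sqrt w\circ(O_1SO_2^\top)\|_F}.$$
This function is $\sqrt{2C_1}$-Lipschitz in the Frobenius metric. An $L$-Lipschitz function on $SO(n)\times SO(m)$ deviates from its mean by more than $t$ with probability at most $2\exp\{-c(n\wedge m)t^2/L^2\}$ (Meckes, 2019, Theorem 5.17). Also, $\mathbb Ef^2=\sum_eh_eF_e^2\lesssim\delta$. Therefore, for $s\ge1$,
$$|f^2-\mathbb Ef^2|\lesssim\sqrt{\delta s/n}+s/n$$
with probability at least $1-2\exp(-s)$.

Choose $k$ with $k/\log N\to\infty$ and $k\log N=o(p+q)$, and take $s=2k\log(9N)$. Then $s=o(n\delta)$. There are at most $N^k$ sets $E$ of size $k$, and each unit sphere in $\mathbb R^E$ has a $1/4$-net of size at most $9^k$. A union bound gives
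$$\max_{|E|\le k}\|P^w_{EE}-\operatorname{diag}(h_e)_{e\in E}\|_{\rm op}=o(\delta)$$
with probability tending to one. Since $h_e\ge\delta/C_1$, this proves (3). ∎

## Appendix B. Proofs of Theorems 1–3

The proofs test the information operator on random elements of $\mathcal T$ that are low-degree polynomials in $\Omega$. The functions
$$\chi_E=\prod_{e\in E}\frac{\Omega_e-\pi_e}{\sqrt{\pi_e(1-\pi_e)}}$$
form an orthonormal basis for functions of $\Omega$. Every $\mathcal T$-valued function therefore has an expansion $\psi=\sum_E\chi_E\psi_E$, with $\psi_E\in\mathcal T$ and $\psi_\emptyset=\mathbb E\psi$. Write $\psi_E(e)$ for entry $e$ of $\psi_E$. Let $\mathcal V_k$ be the space of functions with $\psi_E=0$ for $|E|>k$, and put
$$Q(\psi)=\mathbb E\|\Omega\circ\psi\|_F^2.$$
For positive weights $w$, we have $\mathbb E\|\psi\|_w^2=\sum_E\|\psi_E\|_w^2$. Let $H_w$ be the self-adjoint operator on $(\mathcal T,\langle\cdot,\cdot\rangle_w)$ with $\langle S,H_wS\rangle_w=\|\Omega\circ S\|_F^2$.

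We use three lemmas, which are proved in Appendix C.

**Lemma 1.** *For every $\psi$,*
$$Q(\psi)=\sum_E\sum_{e\notin E}\Big(\sqrt{\pi_e}\,\psi_E(e)+\sqrt{1-\pi_e}\,\psi_{E\cup e}(e)\Big)^2.\tag{5}$$
*If $0<v_e<\pi_e$ for all $e$, then also*
$$\begin{aligned}Q(\psi)={}&\sum_E\Big[\|\psi_E\|_v^2-\sum_{e\in E}\frac{v_e(1-v_e)}{\pi_e-v_e}\psi_E(e)^2\Big]\\&+\sum_E\sum_{e\notin E}(\pi_e-v_e)\Big(\psi_E(e)+\frac{\sqrt{\pi_e(1-\pi_e)}}{\pi_e-v_e}\,\psi_{E\cup e}(e)\Big)^2.\end{aligned}\tag{6}$$

**Lemma 2.** *Suppose that $a<b$ and $a\,\mathbb E\|\psi\|_w^2\le Q(\psi)\le b\,\mathbb E\|\psi\|_w^2$ on $\mathcal V_k$. For every $u\in\mathcal T$ and every polynomial $f$ of degree at most $k$, we have $f(H_w)u\in\mathcal V_k$ and*
$$\mathbb E\|f(H_w)u\|_w^2\le\|u\|_w^2\max_{[a,b]}f^2.\tag{7}$$
*For $0<t\le1$, all eigenvalues of $H_w$ lie within $t(b-a)$ of $[a,b]$ with probability at least $1-4d\exp(-3k\sqrt t)$.*

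In the next lemma, $\mathbf e_i$ and $\mathbf e_j$ are standard basis vectors.

**Lemma 3.** *Let the $\xi_e$ be independent Bernoulli variables with means at most $C_0\pi$, where $\pi\nu\ge\log\nu$. Let $L$ be a fixed linear map on $\mathbb R^{n\times m}$. Suppose that, for all matrices $F$ and all unit vectors $x,y$,*
$$\|LF\|_\infty\lesssim\|F\|_F,\qquad\sum_j\|L(x\mathbf e_j^\top)\|_F^2\lesssim\nu,\qquad\sum_i\|L(\mathbf e_iy^\top)\|_F^2\lesssim\nu.\tag{8}$$
*Then, for all $s,\tau>0$,*
$$\mathbb E\sup_{\|F\|_*\le s}\Big|\sum_e(\xi_e-\mathbb E\xi_e)\big\{(LF)_e^2\wedge\tau^2\big\}\Big|\lesssim\tau s\sqrt{\pi\nu\log\nu}.$$

### B.1 Proof of Theorem 1

Take $\psi\in\mathcal V_k$ with $\sum_E\|\psi_E\|_F^2=1$, and put
$$x=\sum_E\sum_{e\in E}\psi_E(e)^2.$$
Each $\psi_E$ belongs to $\mathcal T$, so $x\le\delta_k$. By (5), $\sqrt{Q(\psi)}$ is the Euclidean norm of the sum of two arrays, indexed by pairs $(E,e)$ with $e\notin E$. Their squared norms are $\pi(1-x)$ and $(1-\pi)x$. The triangle inequality gives
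$$\sqrt{\pi(1-x)}-\sqrt{(1-\pi)x}\le\sqrt{Q(\psi)}\le\sqrt{\pi(1-x)}+\sqrt{(1-\pi)x}.$$
The left side decreases in $x$ and is nonnegative for $x\le\pi$. The right side is at most one and increases for $x\le1-\pi$. Hence $\lambda_-\le Q(\psi)\le\lambda_+$. Lemma 2 with $w\equiv1$ completes the proof. ∎

### B.2 Proof of Theorem 2

Equation (2) gives $\pi_e-w_e=h_e(1-w_e)$ and $1-\pi_e=(1-w_e)(1-h_e)$. The upper bound in (3) is equivalent to
$$\sum_{e\in E}\frac{w_e}{h_e}S_e^2\le(1+\eta)\|S\|_w^2\qquad(S\in\mathcal T,\ |E|\le k).\tag{9}$$

**Part (i).** Apply (6) with $v=w/2$ and discard its second line. Since
$$\frac{h_e(1-w_e/2)}{\pi_e-w_e/2}=1-\frac{\pi_e-h_e}{2\pi_e-w_e}\le1-\frac\kappa2,$$
inequality (9) shows that, on $\mathcal V_k$,
$$Q(\psi)\ge\tfrac12\{1-(1-\kappa/2)(1+\eta)\}\,\mathbb E\|\psi\|_w^2\ge\tfrac\kappa8\,\mathbb E\|\psi\|_w^2.$$
For an upper bound, use $(x+y)^2\le2x^2+2y^2$ in (5). The inequalities $\pi_e\le w_e/\kappa$ and $1\le w_e/(\kappa h_e)$, together with (9), give $Q(\psi)\le(6/\kappa)\mathbb E\|\psi\|_w^2$. Lemma 2 with $t=\kappa^2/96$ proves (i).

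**Part (ii), upper bound.** By scaling, take $\ell=\langle u,\cdot\rangle_w$ with $u\in\mathcal T$ and $\|u\|_w=1$. On $\mathcal E$, the conditional variance of $\ell(\mathcal G\epsilon)$ is $\sigma^2\langle u,H_w^{-1}u\rangle_w$. We must show that
$$V(u):=\mathbb E\big[\langle u,H_w^{-1}u\rangle_w\mathbf 1_{\mathcal E}\big]\to1$$
uniformly in $u$. With $v=w$, the coefficient in the first line of (6) is $w_e/h_e$. By (9),
$$Q(\psi)\ge\|\psi_\emptyset\|_w^2-\eta\,\mathbb E\|\psi\|_w^2\qquad(\psi\in\mathcal V_k).\tag{10}$$

Put $a=\kappa/16$ and $b=7/\kappa$. Define the polynomial $f(x)=\{1-(1-x/b)^k\}/x$, and let $\psi=f(H_w)u$. For $x\ge0$,
$$2f(x)-xf(x)^2=\frac{1-(1-x/b)^{2k}}x\ge\frac{\mathbf 1\{x\ge a\}}x-\frac{(1-x/b)^{2k}}a,$$
where the values at zero are taken by continuity. Apply this inequality to $H_w$, and use (7) for the polynomial $(1-x/b)^k$. This gives
$$V(u)\le2\langle u,\psi_\emptyset\rangle_w-Q(\psi)+(1-a/b)^{2k}/a.$$
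Inequality (7) also gives $\mathbb E\|\psi\|_w^2\le a^{-2}$. By (10),
$$V(u)\le1+\eta/a^2+(1-a/b)^{2k}/a=1+o(1).$$

**Part (ii), lower bound.** We construct a function for which (10) is nearly an equality. Put $\theta_e=(\pi_e-w_e)/\sqrt{\pi_e(1-\pi_e)}$ and $\psi_\emptyset=u$. Recursively for $1\le|E|\le k$, let $\psi_E$ be the element of $\mathcal T$ of least $w$-norm such that
$$\psi_E(e)=-\theta_e\,\psi_{E\setminus e}(e)\qquad\text{for all }e\in E.\tag{11}$$
Set $\psi_E=0$ for $|E|>k$. By (3), $P^w_{EE}$ is invertible, so $\psi_E$ exists. Its squared norm is $y^\top(P^w_{EE})^{-1}y$, where $y_e=\sqrt{w_e}\,\psi_E(e)$ for $e\in E$. With $\eta'=\eta/(1-\eta)$, we obtain
$$\|\psi_E\|_w^2\le(1+\eta')\sum_{e\in E}\frac{w_e}{h_e}\psi_E(e)^2\qquad(E\neq\emptyset).\tag{12}$$

Define
$$A_j=\sum_{|E|=j}\sum_{e\notin E}w_e\psi_E(e)^2,\qquad B_j=\sum_{|E|=j}\sum_{e\in E}\frac{w_e}{h_e}\psi_E(e)^2,$$
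so that $A_0=1$. We have
$$\frac{\theta_e^2(1-h_e)}{h_e}=\frac{h_e(1-w_e)}{\pi_e}\le1-\kappa.$$
For $1\le j\le k$, relation (11) therefore yields
$$\sum_{|E|=j}\sum_{e\in E}\frac{w_e(1-h_e)}{h_e}\psi_E(e)^2\le(1-\kappa)A_{j-1}.$$
Since $1-h_e\ge\kappa$, it follows that $B_j\le A_{j-1}/\kappa$. Subtracting $\sum_{e\in E}w_e\psi_E(e)^2$ from (12) and summing over $|E|=j$ gives
$$A_j\le(1-\kappa)A_{j-1}+\eta'B_j\le(1-\kappa/2)A_{j-1}$$
once $\eta'\le\kappa^2/2$. Consequently, $\sum_jB_j\le2/\kappa^2$ and $\mathbb E\|\psi\|_w^2\lesssim1$.

In (6) with $v=w$, relation (11) cancels every square in the second line with $|E|<k$. Hence
$$Q(\psi)\le1+\eta'\sum_jB_j+A_k/\kappa=1+o(1).$$
On $\mathcal E$, we have $\langle u,H_w^{-1}u\rangle_w\ge2\langle u,\psi\rangle_w-\|\Omega\circ\psi\|_F^2$. Taking expectations and using the Cauchy–Schwarz inequality,
$$V(u)\ge2-2\sqrt{\mathbb P(\mathcal E^c)\,\mathbb E\|\psi\|_w^2}-Q(\psi)\ge1-o(1).$$

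**Part (iii).** Define the self-adjoint operator $B$ on $\mathcal T$ by $\langle S,BS\rangle_w=\|S\|_F^2$. On $\mathcal E$, we have $\operatorname{tr}H^{-1}=\operatorname{tr}(BH_w^{-1})$. Also,
$$\sigma^2\operatorname{tr}B=\sigma^2\sum_eP^w_{ee}/w_e=(1+o(1))\mathcal R.$$
All eigenvalues of $B$ are of order $1/\pi$. Condition (3) implies $d\ge k\to\infty$.

Let $g=\operatorname{tr}\{B(H_w+zI)^{-1}\}$ with $z=d^{-1/6}$. Switching $\Omega_e$ from zero to one adds to $H_w$ a positive rank-one operator of trace $P^w_{ee}/w_e\le2/\kappa$. This changes $g$ by at most $\|B\|_{\rm op}z^{-2}P^w_{ee}/w_e$. The Efron–Stein inequality gives
$$\operatorname{Var}g\le\|B\|_{\rm op}^2z^{-4}\sum_e\pi_e(P^w_{ee}/w_e)^2\lesssim d^{5/3}/\pi^2.$$
On $\mathcal E$, we have $|g-\operatorname{tr}H^{-1}|\lesssim d^{5/6}/\pi$. On every outcome, $0\le g\lesssim d^{7/6}/\pi$. Part (i), together with part (ii) applied to the eigenvectors of $B$, now gives $\mathbb Eg=(1+o(1))\operatorname{tr}B$. Chebyshev's inequality proves the claim about $\operatorname{tr}H^{-1}$.

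Given $\Omega\in\mathcal E$, the variable $\|\mathcal G\epsilon\|_F^2$ is a weighted sum of $d$ independent $\chi_1^2$ variables. The weights have the same order and sum to $\sigma^2\operatorname{tr}H^{-1}$. The relative variance is therefore $O(1/d)$, which proves the other claim. ∎

### B.3 Proof of Theorem 3

Let $R$ be the orthogonal projection onto the matrices that are supported on $\Omega$ and orthogonal to $\mathcal T$. Then $RF=\Omega\circ(F-\mathcal GF)$. Minimizing (1) over $S$ shows that $\widehat M$ minimizes
$$\tfrac12\|R(Y-M)\|_F^2+\lambda\|M\|_*$$
over $\mathcal M$. Put $\Delta=\widehat M-M^*$. On $\mathcal E$,
$$\widehat\Theta-\Theta^*-\mathcal G\epsilon=\Delta-\mathcal G\Delta.\tag{13}$$

**Step 1: the basic inequality.** By Chernoff's bound, with probability tending to one every row and column has $O(\pi\nu)$ observed entries. Condition on such an $\Omega$.

For fixed $n\times m$ matrices $D_e$, define the variance parameter
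$$\mathsf v=\Big\|\sum_eD_eD_e^\top\Big\|_{\rm op}\vee\Big\|\sum_eD_e^\top D_e\Big\|_{\rm op}.$$
Theorem 4.1.1 of Tropp (2015) states that $\|\sum_e\epsilon_eD_e\|_{\rm op}$ exceeds $t$ with probability at most $(n+m)\exp\{-t^2/(2\sigma^2\mathsf v)\}$. Take $D_e=R\mathbf 1_e$. For a unit vector $x$,
$$\sum_e\|D_e^\top x\|_2^2=\sum_j\|R(x\mathbf e_j^\top)\|_F^2\le\sum_{i,j}\Omega_{ij}x_i^2\lesssim\pi\nu.$$
The same holds for the transposes. Thus $\|R\epsilon\|_{\rm op}\le\lambda/2$ with probability tending to one.

Let $\Delta_\perp$ be the part of $\Delta$ whose row and column spaces are orthogonal to those of $M^*$. Then $\operatorname{rank}(\Delta-\Delta_\perp)\le2r$ and $\|M^*+\Delta_\perp\|_*=\|M^*\|_*+\|\Delta_\perp\|_*$. Hence
$$\|\widehat M\|_*\ge\|M^*\|_*+\|\Delta\|_*-\sqrt{8r}\,\|\Delta\|_F.$$
Comparing the objective at $\widehat M$ and $M^*$ yields
$$\|R\Delta\|_F^2+\lambda\|\Delta\|_*\le\lambda\sqrt{32r}\,\|\Delta\|_F.\tag{14}$$

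**Step 2: splitting the sample.** Write $\Omega=\Omega'\vee\Omega''$, where the two masks are independent and have independent entries with means
$$\pi'_e=\frac{\pi_e+h_e}2,\qquad\pi''_e=\frac{w_e}{2-w_e}\ge\frac{\kappa\pi}2.$$
This is valid because $(1-\pi'_e)(1-\pi''_e)=1-\pi_e$. The mask $\Omega'$ satisfies Assumption 2 with the same $h$, weights $w/2$ and constant $\kappa/2$. By Theorem 2(i), with probability tending to one,
$$\pi\|S\|_F^2\lesssim\|\Omega'\circ S\|_F^2\le\|\Omega\circ S\|_F^2\lesssim\pi\|S\|_F^2\qquad(S\in\mathcal T).\tag{15}$$

Let $\mathcal G'$ be the least-squares fit on $\Omega'$, and put $L=I-\mathcal G'$. Least squares gives $\|\Omega'\circ\mathcal G'F\|_F\le\|\Omega'\circ F\|_F$. The first inequality in (15) then implies
$$\|LF\|_F^2\lesssim\|F\|_F^2+\pi^{-1}\|\Omega'\circ F\|_F^2.\tag{16}$$
Together with the row and column counts for $\Omega'$, this gives the last two conditions in (8). The first condition follows from (9) with $|E|=1$:
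$$\|\mathcal G'F\|_\infty^2\lesssim\|\mathcal G'F\|_w^2\lesssim\|\Omega'\circ\mathcal G'F\|_F^2\le\|F\|_F^2.$$

The map $L$ annihilates $\mathcal T$, so $LF=LF_1$ with $F_1=F-\mathcal GF$. By (15),
$$\|\Omega''\circ LF\|_F\le\|\Omega\circ F_1\|_F+\|\Omega\circ\mathcal G'F_1\|_F\lesssim\|\Omega\circ F_1\|_F=\|RF\|_F.\tag{17}$$

**Step 3: curvature.** For a large number $K$, put $\rho^2=K(\sigma^2+c_m^2)\,r\nu\log\nu/\pi$ and
$$\mathcal B=\{F\in\mathcal T^\perp:\ \|F\|_\infty\le2c_m,\ \|F\|_F\le\rho,\ \|F\|_*\le\sqrt{32r}\,\rho\}.$$
The constants below do not depend on $K$. When $\tau\lesssim c_m$ and $s=\sqrt{32r}\,\rho$, the bound in Lemma 3 is $O(\pi\rho^2/\sqrt K)$. Apply the lemma to the identity map with $\tau=2c_m$, and use Markov's inequality. With probability $1-O(K^{-1/2})$,
$$\sup_{F\in\mathcal B}\|\Omega\circ F\|_F^2\le2C_0\pi\rho^2.\tag{18}$$

Now condition only on $\Omega'$. Assume that it satisfies the row and column bounds, the first inequality in (15), and (18) with $\Omega'$ in place of $\Omega$. Since $\Omega'\le\Omega$, these conditions hold with probability $1-o(1)-O(K^{-1/2})$. By (16), $\|LF\|_F\le C_2\rho$ on $\mathcal B$ for a constant $C_2$.

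Take $F\in\mathcal B$ with $\|F\|_F=\rho$. Since $F\perp\mathcal T$, we have $\langle LF,F\rangle=\rho^2$. Let $J$ be $LF$ clipped entrywise at $\pm\tau$, where $\tau=4C_2^2c_m$. Then $|(LF)_e-J_e|\le(LF)_e^2/\tau$, so
$$\langle J,F\rangle\ge\rho^2-2c_mC_2^2\rho^2/\tau=\rho^2/2.$$
Hence $\|J\|_F\ge\rho/2$, and
$$\sum_e\pi''_e\{(LF)_e^2\wedge\tau^2\}\ge\kappa\pi\rho^2/8.$$
Apply Lemma 3 to $L$ with $\xi=\Omega''$. With conditional probability $1-O(K^{-1/2})$, all such $F$ satisfy $\|\Omega''\circ LF\|_F^2\ge\kappa\pi\rho^2/16$. Combining this with (17), we obtain, with probability $1-o(1)-O(K^{-1/2})$,
$$\|RF\|_F^2\gtrsim\pi\rho^2\qquad(F\in\mathcal B,\ \|F\|_F=\rho).\tag{19}$$

**Step 4: the upper bounds.** Suppose that $\|\Delta\|_F>\rho$. By (14), the matrix $\rho\Delta/\|\Delta\|_F$ belongs to $\mathcal B$. Then (19) and (14) give
$$\|\Delta\|_F\lesssim\lambda\sqrt r/\pi\lesssim\rho/\sqrt K,$$
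which is a contradiction for large $K$. Hence $\|\Delta\|_F\le\rho$, and (14) gives $\Delta\in\mathcal B$. By (15) and (18),
$$\|\mathcal G\Delta\|_F^2\lesssim\pi^{-1}\|\Omega\circ\Delta\|_F^2\lesssim\rho^2.$$
Equation (13) now proves (i). None of the events used depends on $\Theta^*$, so the bound is uniform. Part (ii) follows from Theorem 2(iii) and $\mathcal R\asymp\sigma^2d/\pi$.

**Step 5: the lower bound.** Set $M^*=0$, and give $\Theta^*$ the prior $N(0,s^2I)$ on $\mathcal T$, independently of $\Omega$. The posterior is Gaussian with covariance $(H/\sigma^2+I/s^2)^{-1}$. By Anderson's inequality, a ball of given radius has the most posterior mass when it is centered at the posterior mean. On $\mathcal E$, the posterior covariance converges as $s\to\infty$ to the conditional covariance of $\mathcal G\epsilon$. Every estimator therefore satisfies
$$\inf_{\Theta^*\in\mathcal T}\mathbb P\big(\|\widetilde\Theta-\Theta^*\|_F^2\le t\mathcal R\big)\le\mathbb P(\mathcal E^c)+\mathbb P\big(\|\mathcal G\epsilon\|_F^2\le t\mathcal R\big).$$
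The right side tends to zero by Theorem 2. ∎

## Appendix C. Proofs of Lemmas in Appendix B

### C.1 Proof of Lemma 1

When $\Omega_e=1$, we have $\chi_{\{e\}}=\sqrt{(1-\pi_e)/\pi_e}$. Entry $e$ of $\psi$ then equals
$$\sum_{E\not\ni e}\chi_E\Big\{\psi_E(e)+\sqrt{(1-\pi_e)/\pi_e}\,\psi_{E\cup e}(e)\Big\}.$$
Take the conditional second moment, multiply by $\pi_e$ and sum over $e$. This gives (5).

For scalars $0<v<\pi<1$, direct expansion shows that
$$\big(\sqrt\pi\,x+\sqrt{1-\pi}\,y\big)^2=vx^2-\frac{v(1-\pi)}{\pi-v}y^2+(\pi-v)\Big(x+\frac{\sqrt{\pi(1-\pi)}}{\pi-v}y\Big)^2.$$
Insert this identity in (5) and collect the terms in $\psi_E$. Equation (6) follows because $v+v(1-\pi)/(\pi-v)=v(1-v)/(\pi-v)$. ∎

### C.2 Proof of Lemma 2

Equip $\mathcal T$-valued functions with the inner product $\mathbb E\langle\cdot,\cdot\rangle_w$. Let $\mathbf H$ be the operator on $\mathcal V_k$ that multiplies by $H_w$ and then projects orthogonally onto $\mathcal V_k$. It is self-adjoint with quadratic form $Q$, so its spectrum lies in $[a,b]$.

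The operator $H_w$ is linear in $\Omega$, so multiplication by it raises the degree by at most one. Regard $u$ as a constant function. Then $H_w^ju=\mathbf H^ju$ for $j\le k$. Hence $f(H_w)u=f(\mathbf H)u$, which proves (7).

Let $T_k$ be the Chebyshev polynomial of degree $k$, and take $f(x)=T_k\{(2x-a-b)/(b-a)\}$. Summing (7) over an orthonormal basis gives $\mathbb E\operatorname{tr}f(H_w)^2\le d$. An eigenvalue farther than $t(b-a)$ from $[a,b]$ contributes at least
$$T_k(1+2t)^2=\cosh^2(2k\operatorname{arsinh}\sqrt t)\ge\tfrac14\exp(3k\sqrt t)$$
to this trace. Markov's inequality completes the proof. ∎

### C.3 Proof of Lemma 3

Write $(LF)_e=\langle D_e,F\rangle$, and let the $\zeta_e$ be independent random signs. The function $x\mapsto x^2\wedge\tau^2$ is $2\tau$-Lipschitz and vanishes at zero. Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and trace duality bound the required expectation by
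$$8\tau s\,\mathbb E\Big\|\sum_e\zeta_e\xi_eD_e\Big\|_{\rm op}.$$

The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) applies to independent centered $n\times m$ matrices $W_e$ with $\|W_e\|_{\rm op}\le b$. If $\sum_e\mathbb EW_eW_e^\top$ and $\sum_e\mathbb EW_e^\top W_e$ have norm at most $\mathsf v$, it gives
$$\mathbb E\Big\|\sum_eW_e\Big\|_{\rm op}\le\sqrt{2\mathsf v\log(n+m)}+\tfrac b3\log(n+m).$$
Take $W_e=\zeta_e\xi_eD_e$. The first condition in (8) gives $b\lesssim1$. Since $\sum_e\|D_e^\top x\|_2^2=\sum_j\|L(x\mathbf e_j^\top)\|_F^2$, and likewise for the transposes, the other two conditions give $\mathsf v\lesssim\pi\nu$. The result follows from $\pi\nu\ge\log\nu$. ∎

## Appendix D. Proof of Theorem 4

Let $H_0$ and $\mathcal G_0$ be the information operator and least-squares map of $\mathcal T_0$. We work on the event $\mathcal E$ for this space, on which all eigenvalues of $H_0$ have order $\pi$. The hypotheses imply $\varrho=o(\gamma\sqrt\pi)$.

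**A local parametrization.** Write $\Theta-\Theta_0=S+D$, with $S\in\mathcal T_0$ and $D\in\mathcal T_0^\perp$. Extend $U$ and $V$ to orthonormal bases of the ranges of $I-P_X$ and $I-P_Z$. In these bases, $(I-P_X)\Theta(I-P_Z)$ has the form
$$\begin{pmatrix}\Sigma+S_{11}&S_{12}\\S_{21}&D\end{pmatrix}.$$
If $\|S\|_F\le\gamma/2$, its rank is at most $r$ exactly when
$$D=D(S):=S_{21}(\Sigma+S_{11})^{-1}S_{12}.$$
In this region, $\|D(S)\|_F\le\|S\|_F^2/\gamma$, and the derivative of $D$ has operator norm $O(\|S\|_F/\gamma)$.

**Upper bound.** The estimator $\Theta_0+\mathcal G_0(Y-\Theta_0)$ has error $\mathcal G_0\epsilon+\mathcal G_0D-D$. On $\mathcal F_0(\varrho)$, its squared bias satisfies
$$\|\mathcal G_0D-D\|_F^2\lesssim\frac{\|D\|_F^2}{\pi}\le\frac{\varrho^4}{\gamma^2\pi}=o(\mathcal R_0).$$
Its total conditional variance is $\sigma^2\operatorname{tr}H_0^{-1}$, which equals $(1+o_P(1))\mathcal R_0$ by Theorem 2(iii).

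**Lower bound.** Use orthonormal coordinates for $S$. Give them independent priors with the squared-cosine density on $[-a,a]$, where $a=\varrho/(2\sqrt{d_0})$. For large $N$, the resulting targets $\Theta_0+S+D(S)$ lie in $\mathcal F_0(\varrho)$. The Fisher information of the prior is $J_0I$, where
$$J_0\asymp d_0/\varrho^2=o(\pi/\sigma^2).$$
On the support of the prior, the derivative of $D$ has norm $o(\sqrt\pi)$. The conditional Fisher information of the data therefore satisfies $\mathcal I(S)\preceq(1+o(1))H_0/\sigma^2$ uniformly.

The van Trees inequality (Van Trees, 1968; Gill and Levit, 1995) states that the Bayes mean squared error matrix of any estimator of $S$ is at least $\{\mathbb E\mathcal I(S)+J_0I\}^{-1}$, with the expectation taken over the prior. Projecting $\widetilde\Theta-\Theta_0$ onto $\mathcal T_0$ gives an estimator of $S$ whose error is at most $\|\widetilde\Theta-\Theta^*\|_F$. The conditional minimax risk is thus at least $(1-o(1))\sigma^2\operatorname{tr}H_0^{-1}$. Theorem 2(iii) completes the proof. ∎
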